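# Dimensional Collapse from Finite Data in Contrastive Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings trained with a contrastive loss often fill only part of their space. This dimensional collapse is usually attributed to strong augmentation or to depth. We prove that a finite training set is enough to cause it, and we determine how much data is needed to avoid it. For one linear layer trained with InfoNCE on $N$ isotropic Gaussian pairs in dimension $d$, we compute the asymptotic rank of the optimum and show that its spectrum is a truncated semicircle. With augmentation variance $\sigma^2$ and fixed inverse temperature $\beta$, the sharp threshold for collapse is $N=\frac49(4+\sigma^4)d^3/\beta^2$. At zero temperature it is $N\log N=\frac58(4+\sigma^4)d^2$. Collapse below the second scale is universal. If $N\log N=o(d^2)$, then on any randomly perturbed dataset with weak augmentation, every loss that decreases in the contrastive margins keeps only $o(d)$ dimensions. So does InfoNCE gradient flow without normalization or weight decay.

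## 1 Introduction

Contrastive learning pulls two views of a sample together and pushes different samples apart. The repulsion rules out constant embeddings. Jing et al. (2022) discovered that it does not rule out *dimensional collapse*, in which many eigenvalues of the embedding covariance vanish.

They proposed two mechanisms for linear networks. Augmentation noise can exceed the variance of the data in some direction, and interacting layers can favor a low-rank product. In their account, a single layer with weak augmentation does not collapse. Their analysis rests on the equation $\dot W=WX$, where $X$ is a softmax-weighted difference of covariances. They hold $X$ fixed or assume its sign, which leaves open how many dimensions survive.

We answer this question for their one-layer model, keeping the dependence of $X$ on $W$. We first take both data and augmentation to be isotropic, so that the population loss is minimized by using all directions equally. The empirical optimum collapses nevertheless. Sampling error makes some directions look slightly better than others, and the negatives repel too weakly to overcome this preference. At fixed temperature, collapse persists even with far more samples than parameters.

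Our contributions are the following.

- We determine the limiting rank and spectrum of the empirical InfoNCE optimum at fixed temperature, with a sharp threshold at $N\asymp d^3$.
- We do the same at vanishing temperature, where the threshold is at $N\log N\asymp d^2$.
- We prove that below the second scale almost all dimensions collapse, for arbitrary perturbed data and a broad class of losses. This includes unregularized one-layer gradient flow, so collapse by implicit regularization does not require depth.

## 2 Related Works

**Theory of Dimensional Collapse.** Hua et al. (2021) observed the phenomenon in non-contrastive methods, and Jing et al. (2022) in contrastive ones. Tian (2022) expressed many contrastive losses through pairwise weights and related deep linear training with fixed weights to PCA. Ziyin et al. (2023) analyzed a low-order expansion of the loss and found that normalization makes collapse sensitive to anisotropic augmentation. Recent work studies large learning rates (Li et al., 2025) and projectors (Manna et al., 2026). Ji et al. (2023) give finite-sample guarantees for recovering a planted subspace. To our knowledge, the rank of the exact empirical InfoNCE optimum in high dimension has not been determined before.

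**Implicit Regularization.** Lyu & Li (2020) proved that homogeneous networks approach KKT points of margin maximization. Gunasekar et al. (2018) obtained global optimality for factorized matrices under convergence assumptions. Margin maximization in metric learning is dual to eigenvalue minimization (Ying & Li, 2012). The general rank bound for semidefinite programs (Pataki, 1998) says nothing here, because there are about $N^2\ge d^2$ constraints.

**Random Semidefinite Problems.** Erba et al. (2025) derive thresholded spectra for quadratic networks trained on order $d^2$ independent labeled samples. Our constraints are indexed by pairs and are strongly dependent. Our proofs adapt the perturbation construction used in ellipsoid fitting (Potechin et al., 2023), Maurey's sampling argument (Pisier, 1981), and eigenvalue counting estimates in the spirit of Wegner (1981).

## 3 Dimensional Collapse

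### 3.1 Linear Model

The training set consists of $N$ pairs $(x_i,x_i+v_i)$ in $\mathbb R^d$. The embedding is $z=Wx$, where $W$ has at least $d$ rows. For $i\ne j$, put
$$A_{ij}=(x_i-x_j)(x_i-x_j)^T-v_iv_i^T .$$
The InfoNCE loss of Jing et al. is
$$L(W^TW)=\sum_i\log\Big(1+\sum_{j\ne i}e^{-\langle W^TW,A_{ij}\rangle/2}\Big).$$
It is convex in $W^TW$. Write $W^TW=\beta M$, where $\beta=\|W\|_F^2$ acts as an inverse temperature and
$$M\in\mathcal S:=\{M\succeq0:\operatorname{tr}M=1\}.$$

For white inputs, the embedding covariance has the same nonzero spectrum as $M$, up to scale. We therefore measure collapse by the rank of the limit points of $M$. When $W$ diverges, this compares each singular value with the largest, as in the two-layer analysis of Jing et al.

The *margins* are $m_{ij}=\langle M,A_{ij}\rangle$, and $\varphi(M)=\min_{i\ne j}m_{ij}$. For a probability vector $\alpha$ on ordered pairs, let
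$$X(\alpha)=\sum_{i\ne j}\alpha_{ij}A_{ij}.$$
Call $M\in\mathcal S$ *$\beta$-optimal* if it minimizes $L(\beta M)$, and *$\infty$-optimal* if it maximizes $\varphi$. In both cases there are $\alpha$ and $\mu$ with
$$X(\alpha)\preceq\mu I,\qquad X(\alpha)M=\mu M. \tag{1}$$
For finite $\beta$, take $\alpha$ proportional to the softmax weights of the negatives. For $\beta=\infty$, use the minimax theorem.

### 3.2 Gradient Flow Dynamics

The *free flow* is gradient flow on $L$. It reads $\dot W=a_tWX(\alpha_t)$, where $a_t$ is the total softmax weight of the negatives. The *normalized flow* is gradient flow on the sphere $\|W\|_F^2=\beta$.

**Lemma 1.** *Let $W_0$ have rank $d$.*

*(a) Under the normalized flow, $M_t$ converges to a $\beta$-optimal matrix.*

*(b) Suppose $\varphi(I/d)>0$. Under the free flow, every limit point $M$ satisfies $\varphi(M)\ge\varphi(I/d)$ and $X(\alpha)M=\varphi(M)M$ for some $\alpha$. If $X(\alpha_t)$ converges, every limit point is $\infty$-optimal.*

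The proof is in Appendix B.1.

## 4 Dimensional Collapse caused by Finite Data

### 4.1 Gaussian Model

Let $x_i,\xi_i$ be independent $\mathcal N(0,I_d)$ vectors, and let $v_i=\sigma\xi_i$. We assume weak augmentation, $b:=2-\sigma^2>0$, so that $\mathbb EA_{ij}=bI\succ0$. The expected loss is convex and rotation invariant, so $I/d$ minimizes it on $\mathcal S$.

Define the normalized sampling error $S$ by
$$\hat X:=\frac1N\sum_i\big(2x_ix_i^T-\sigma^2\xi_i\xi_i^T\big)=bI+\omega S,\qquad \omega=\sqrt{\frac{(4+\sigma^4)d}{N}}.$$
Let $s$ have the semicircle density $\sqrt{4-s^2}/(2\pi)$ on $[-2,2]$. We say that training *truncates at $\nu$* if
$$\frac{\operatorname{rank}M}{d}\to\mathbb P(s>\nu),\qquad \Big\|M-\frac{(S-\nu I)_+}{\operatorname{tr}(S-\nu I)_+}\Big\|_*\to0 \tag{2}$$
in probability as $d\to\infty$, uniformly over all $\beta$-optimal $M$. Here $\|\cdot\|_*$ is the nuclear norm. The first limit concerns exact rank. The second identifies the spectrum and the surviving directions.

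### 4.2 Fixed Temperature

**Theorem 1.** *Fix $\beta\in(0,\infty)$ and suppose*
$$\frac{\beta^2N}{(4+\sigma^4)d^3}\to\gamma\in(0,\infty).$$
*Then training truncates at the unique $\nu$ with $\mathbb E(s-\nu)_+=3\sqrt\gamma$. If instead $d\le N=o(d^3)$, then $\operatorname{rank}M/d\to0$ in the same sense.*

The proof is in Appendix B.2. It shows that training effectively maximizes $\langle M,\hat X\rangle-\frac{3\beta}{2}\|M\|_F^2$. Near isotropy the repulsive term has size $\beta/d$, so it competes with sampling error only when $\sqrt{d/N}\lesssim\beta/d$.

### 4.3 Vanishing Temperature

Lowering the temperature strengthens the repulsion, but only up to a limit.

**Theorem 2.** *Let $\beta=\infty$ or $\beta/\sqrt{d\log d}\to\infty$, and suppose*
$$\frac{N\log N}{(4+\sigma^4)d^2}\to\gamma\in(0,\infty).$$
*Then training truncates at the unique $\nu$ with $\mathbb E(s-\nu)_+^2=8\gamma$.*

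The proof is in Appendix B.3. The effective objective is now $\langle M,\hat X\rangle-2\sqrt{2\log N}\,\|M\|_F$. Its coefficient comes from the nearest neighbor of a typical point. Exceptionally close pairs do not matter, because a negligible change of $M$ separates them.

Since $\mathbb E(s+2)=2$ and $\mathbb E(s+2)^2=5$, the thresholds are explicit.

**Corollary 1 (Sharp Thresholds for Collapse).** *A positive fraction of the dimensions collapses if and only if $\gamma<4/9$ in Theorem 1, and if and only if $\gamma<5/8$ in Theorem 2.*

As $\gamma\to0$, the surviving fractions have order $\gamma^{3/10}$ and $\gamma^{3/7}$, respectively.

## 5 Dimensional Collapse for Arbitrary Data and Losses

Could a different dataset, or a better weighting of negatives, avoid collapse with fewer samples? By (1), high rank requires a highly repeated eigenvalue of $X(\alpha)$. Although $\alpha$ has about $N^2$ entries, no choice of them produces one.

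**Theorem 3.** *Fix $K,\rho,\mu_0>0$ and let $N\ge d$. Let $u_i,v_i$ be arbitrary vectors of norm at most $K\sqrt d$, and let $x_i=u_i+\rho g_i$ with independent standard Gaussian $g_i$. With probability at least $1-Ce^{-cd}$, simultaneously for all probability vectors $\alpha$, every eigenvalue $\mu\ge\mu_0$ of $X(\alpha)$ has multiplicity at most*
$$Cd\Big(\frac{N\log N}{d^2}\Big)^{1/16}. \tag{3}$$
*The constants depend only on $K,\rho,\mu_0$.*

The proof is in Appendix B.4. The $u_i$ may, for example, be the outputs of any frozen nonlinear backbone.

**Corollary 2 (Universal Collapse).** *On the event of Theorem 3, suppose the augmentation is weak, in the sense that $|x_i-x_j|^2\ge|v_i|^2+\mu_0d$ for all $i\neq j$. Then (3) bounds the rank of:*

*(a) every limit point of $M_t$ under the free flow from a rank-$d$ initialization;*

*(b) every local minimizer $W$, under a Frobenius norm constraint or weight decay, of a differentiable function of the numbers $\langle W^TW,A_{ij}\rangle$ whose partial derivatives at $W$ are nonpositive and not all zero.*

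Part (b) covers InfoNCE at every temperature and smooth triplet losses. For a frozen backbone, it also supports the proposal of Jing et al. that a linear projector can be taken to have low rank.

**Corollary 3 (Collapse without Depth).** *In the Gaussian model, run the free flow from any rank-$d$ initialization. With probability tending to one, every limit point has rank $o(d)$ if $N\ge d$ and $N\log N=o(d^2)$. If $N\log N/d^2$ tends to a positive constant, every limit point has rank at least $cd$ for some $c>0$.*

Both corollaries are proved in Appendix B.5. Corollary 3 shows that the scale in Theorem 3 is optimal, including the logarithm. It also covers $\sigma=0$, where for $N>d$ the matrix $X(\alpha_t)$ is positive definite throughout training.

## 6 Conclusions

Finite data causes dimensional collapse without anisotropy, strong augmentation or depth. In the Gaussian one-layer model we determined the rank and spectrum at fixed and at vanishing temperature. Below $N\log N\asymp d^2$, reweighting the negatives cannot prevent collapse.

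Our results concern full-batch training of one linear layer. Temperature enters through the weight norm, rather than through per-sample cosine normalization. We do not expect the exponent $1/16$ to be optimal, and we give no convergence rates. For the free flow, the order of the threshold is unconditional, but its exact constant is established only when $X(\alpha_t)$ converges.

## A Useful Lemmas

Write $\Lambda=\log d$, $\|\cdot\|$ for the operator norm, and "whp" for "with probability tending to one". We use the Hanson–Wright, Slepian, matrix Bernstein, symmetrization and contraction inequalities as in Vershynin (2018). We also use concentration of measure (Ledoux, 2001). The $R$-neighborhood of a set of measure at least $1/2$ misses mass at most $e^{-R^2/2}$ in Gaussian space, and at most $Ce^{-cnR^2}$ in $SO(n)$ with the Frobenius metric.

An *$n$-sample* is the empirical measure of $n$ ordered pairs. There are at most $N^{2n}$ of them.

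**Lemma 2 (Maurey).** *If all $\|A_{ij}\|_F\le Kd$ and $\alpha'$ is formed from $n$ independent draws from $\alpha$, then $\mathbb E\|X(\alpha')-X(\alpha)\|_*\le Kd^{3/2}/\sqrt n$.*

*Proof.* The mean squared Frobenius error is at most $K^2d^2/n$, and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. ∎

The next two lemmas share a setup. Let $\mathcal V(\mu,r)$ be the set of symmetric matrices having eigenvalue $\mu$ with multiplicity at least $r$, and let $\operatorname{dist}$ denote nuclear distance. For symmetric $Y$ and $w>0$, let $P$ be the spectral projection of $Y$ on $[\mu-w,\mu+w]$, and put $k=\operatorname{tr}P$. Nuclear distance dominates the $\ell^1$ distance between ordered spectra, so
$$k<r/2\ \Longrightarrow\ \operatorname{dist}(Y,\mathcal V(\mu,r))>rw/2. \tag{4}$$
Choose a smooth convex $f$ with $0\le f'\le1$, bounded $f''$, and $f''\ge1/(3w)$ on that interval. The divided-difference formula for the Hessian gives
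$$\frac{d^2}{dt^2}\operatorname{tr}f(Y+tE)\Big|_{t=0}\ge\frac{\|PEP\|_F^2}{3w}. \tag{5}$$

**Lemma 3.** *Let $N\ge d$ and $y=\bar y+\rho G/\sqrt N$, where $G\in\mathbb R^{N\times d}$ is standard Gaussian and $\|\bar y\|_F^2\le Kd$. Let $Y=y^THy-B$ with fixed $0\preceq H\preceq2I$ and $B\succeq0$. There are $c_1,c_2>0$, depending only on $K,\rho,\mu_0$, such that for $\mu\ge\mu_0$, $\zeta\in(0,1]$ and $w=c_1\zeta^3\sqrt{d/N}$,*
$$\mathbb P\big(\operatorname{dist}(Y,\mathcal V(\mu,\zeta d))\le\zeta dw/4\big)\le e^{-c_2\zeta^8d^2}.$$

*Proof.* Put $\eta=\rho/\sqrt N$, and let $h_i$ be the rows of $Hy$. Differentiating in $G_{ia}$ gives
$$\partial_{ia}Y=\eta(e_ah_i^T+h_ie_a^T),\qquad \partial_{ia}^2Y=2\eta^2H_{ii}e_ae_a^T.$$
For $F=\operatorname{tr}f(Y)$, Gaussian integration by parts gives $\mathbb E\sum\partial_{ia}^2F=\mathbb E\sum G_{ia}\partial_{ia}F$. Also $\sum_a\|P(e_ah^T+he_a^T)P\|_F^2\ge2k|Ph|^2$. Hence (5) yields
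$$\frac{\eta}{3w}\mathbb E\big[k\|HyP\|_F^2\big]\le\mathbb E\big\|G^TH\bar y+\eta(G^THG-\operatorname{tr}(H)I)\big\|_*\le Cd^{3/2}.$$
The last step holds because both matrices have mean squared Frobenius norm $O(d^2)$.

With probability at least $3/4$ we have $\|y\|_F^2\le Cd$. On this event, for $w\le\mu_0/2$,
$$k\mu_0/2\le\langle P,Y\rangle\le\langle yP,HyP\rangle\le C\sqrt d\,\|HyP\|_F.$$
Thus the expectation of $k^3$ on this event is at most $Cw\sqrt Nd^{5/2}=Cc_1\zeta^3d^3$. For small $c_1$, the set $\{k<\zeta d/2,\ \|y\|_F^2\le Cd\}$ therefore has measure at least $1/2$.

Moving $G$ a distance $R\le d$ from this set changes $Y$ by at most $2\eta R(2\|y\|_F+\eta R)\le CR\sqrt{d/N}$ in nuclear norm. This is at most $\zeta dw/4$ for $R=c\zeta^4d$. Apply (4) and Gaussian concentration. ∎

**Lemma 4.** *Let $Z$ be symmetric of size $n\le d$, with $\|Z\|\le K$. Suppose every interval of length $\ell$ contains at most $\zeta d/4$ of its eigenvalues. There are $\delta,c>0$, depending only on $K,\ell,\zeta$, such that for every symmetric $E$, every $\mu$, and Haar $O\in SO(n)$,*
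$$\mathbb P\big(\operatorname{dist}(OZO^T+E,\mathcal V(\mu,\zeta d))\le\delta d\big)\le Ce^{-cd^2}.$$

*Proof.* We may assume $n\ge\zeta d$. Put $Y=OZO^T+E$. The Laplacian of $\operatorname{tr}f(Y)$ on $SO(n)$ has mean zero. Compute it in an eigenbasis of $OZO^T$, with eigenvalues $z_a$.

Rotation in the $(a,b)$ plane has first derivative $(z_b-z_a)(e_ae_b^T+e_be_a^T)$. The second derivatives sum to $2(\operatorname{tr}(Z)I-nOZO^T)$, which has nuclear norm at most $4Kd^2$. By (5),
$$\mathbb E\sum_{a,b}(z_a-z_b)^2P_{aa}P_{bb}\le12Kwd^2.$$
If $k\ge\zeta d/2$, the sum is at least $\ell^2\zeta^2d^2/32$, since $0\le P_{aa}\le1$. So for a small constant $w$, the event $k<\zeta d/2$ has probability at least $1/2$. Moving $O$ by $R$ changes $Y$ by at most $2KR\sqrt d$ in nuclear norm. Take $R=\zeta w\sqrt d/(8K)$ and $\delta=\zeta w/4$, and apply (4) and concentration. ∎

**Lemma 5 (Typical samples).** *In the Gaussian model with $d^{3/2}\le N\le d^4$, the spectral distribution of $S$ converges in probability to the semicircle law. Put $Q_i=x_ix_i^T-I$. The following hold whp, also for the $\xi_i$ and for each half of the sample.*

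*(T1) $x_i\cdot x_j-d\delta_{ij}$ and $x_i\cdot\xi_j$ are $O(\sqrt{d\Lambda})$. Also $\|\operatorname{avg}Q_i\|+|\operatorname{avg}x_i|=O(\omega)$.*

*(T2) For all symmetric $B$, $\operatorname{avg}\langle B,Q_i\rangle^2\le(2+C\sqrt h+Ch)\|B\|_F^2$, where $h=d^2\Lambda/N$.*

*(T3) For every unit $u$ and $\lambda\ge C\sqrt\Lambda$, at most $Cd/\lambda^2$ indices satisfy $|u\cdot x_i|\ge\lambda$.*

*Proof.* Each centered and rescaled sample covariance has a semicircle limit (Bai & Yin, 1988). The two are independent and orthogonally invariant, hence asymptotically free (Collins & Śniady, 2006). Property (T1) consists of standard Gaussian bounds. For (T2), apply matrix Bernstein to the operators $Q_i\otimes Q_i$, truncated to $|x_i|^2\le2d$. They have norm $O(d^2)$ and mean at most twice the identity. For (T3), a union bound shows that any $n$ of the $x_i$ form a matrix of norm at most $\sqrt d+C\sqrt{n\Lambda}$. ∎

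By (T1), $\|S\|=O(1)$, and $\bar X:=\operatorname{avg}_{i\ne j}A_{ij}$ satisfies $\|\bar X-\hat X\|=O(d/N)$.

**Lemma 6 (Repairing exceptional pairs).** *Let $N\asymp d^2/\Lambda$ and $\theta=\sqrt{2\log N}$, and fix $\varepsilon\in(0,1)$. Let $B$ be a deterministic symmetric matrix with $\|B\|_F=1$ and $\|B\|\le C/\sqrt d$. For independent standard Gaussian $g_1,\dots,g_{2N}$, put $z_{ij}=g_i^TBg_j-\delta_{ij}\operatorname{tr}B$. Let $\tilde z_{ij}$ be $z_{ij}$ clipped at $\pm(1+\varepsilon)\theta$ if $i\ne j$, and at $\pm\varepsilon\theta$ if $i=j$. Then whp there is a traceless symmetric $\Delta$ with*
$$\|\Delta\|=o(d^{-1/2}),\qquad \max_{i,j}|z_{ij}+g_i^T\Delta g_j-\tilde z_{ij}|=o(1).$$

*Proof.* Put $c_{ij}=z_{ij}-\tilde z_{ij}$. Hanson–Wright gives $\mathbb P(c_{ii}\ne0)\le N^{-a}$ for some $a\in(0,\varepsilon]$. Given $g_j$ with $|Bg_j|\le1+\varepsilon/4$, we have $\mathbb P(c_{ij}\ne0)\le N^{-1-\varepsilon}$ for $i\ne j$.

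Outside an event of probability smaller than every power of $d$, we therefore have
$$|Bg_j|\le1+\varepsilon/4,\qquad |c_{ij}|\le\Lambda,\qquad |g_i\cdot g_j-d\delta_{ij}|\le\Lambda\sqrt d,\qquad \sum_jg_jg_j^T\preceq4NI,$$
and each row of $(c_{ij})$ has at most $\Lambda$ nonzero entries. All variables below have polynomially bounded moments, so the exceptional event contributes negligibly to expectations.

Let $U=\sum_{i,j}c_{ij}(g_ig_j^T-\delta_{ij}I)$. We bound its norm with the following inequality for independent matrices (Tropp, 2016):
$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le C\sqrt{\Lambda v}+C\Lambda\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2},$$
where $v=\|\sum\mathbb EY_iY_i^T\|+\|\sum\mathbb EY_i^TY_i\|$.

For the terms with $i=j$, take $Y_i=c_{ii}(g_ig_i^T-I)$. In an eigenbasis of $B$, the mean is diagonal, with entries $2B_{ll}\mathbb E[g_{il}^2\mathbf 1(c_{ii}\ne0)]$ by integration by parts. Cauchy–Schwarz gives
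$$\|\mathbb EY_i\|\le Cd^{-1/2}N^{-a/2},\qquad \|\mathbb EY_iY_i^T\|+\|\mathbb EY_i^TY_i\|\le C\Lambda^4dN^{-a/2}. \tag{6}$$

For the terms with $i\ne j$, decoupling (de la Peña, 1992) lets us replace $g_j$ by an independent copy $g_j'$, at a constant cost in the expected norm. Condition on typical copies, and take $Y_i=g_iw_i^T$ with $w_i=\sum_{j\ne i}c_{ij}g_j'$. Integration by parts gives
$$\mathbb EY_i=\sum_{j\ne i}\mathbb P(c_{ij}\ne0)Bg_j'g_j'^T.$$
Moreover $\mathbb P(w_i\ne0)\le2N^{-\varepsilon}$. Off the exceptional event, $|w_i|\le C\Lambda^2\sqrt d$ and $w_iw_i^T\preceq\Lambda^3\sum_j\mathbf 1(c_{ij}\ne0)g_j'g_j'^T$. These facts give (6) again.

In both cases $\|Y_i\|\le C\Lambda^2d$ off the exceptional event. By Markov's inequality, $\|U\|\le d^{3/2-a'}$ whp for some $a'>0$.

Now fix $k,l$. Write $U=U_1+U_2$, where $U_1$ contains the at most $4\Lambda$ nonzero terms involving $k$ or $l$. The inner product bounds give
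$$g_k^TU_1g_l-\delta_{kl}\operatorname{tr}U_1=c_{kl}d^2+O(\Lambda^3d^{3/2}).$$
The matrix $U_2$ is independent of $g_k,g_l$, and $\|U_2\|_F\le d^{2-a'}+C\Lambda^2d$. By Hanson–Wright, whp for all $k,l$,
$$|g_k^TU_2g_l-\delta_{kl}\operatorname{tr}U_2|\le\Lambda^2\|U_2\|_F=o(d^2).$$
Take $\Delta$ to be the traceless part of $-U/d^2$. Removing the trace changes these centered forms by at most $\|U\|d^{-2}\Lambda\sqrt d=o(1)$. ∎

## B Delayed Proofs

### B.1 Proof of Lemma 1

We use the following growth fact. If symmetric matrices $Y_t$ converge to $Y$ and $\lambda<\lambda_{\max}(Y)$, then some solution of $\dot u=Y_tu$ satisfies $|u|\ge ce^{\lambda t}$. Indeed, we may assume that $\lambda$ exceeds all the other eigenvalues. With $D=\operatorname{sign}(Y-\lambda I)$, the quantity $e^{-2\lambda t}u^TDu$ is nondecreasing for large $t$. Start from a top eigenvector at such a time.

(a) The flow is an analytic gradient flow on a sphere, so it converges by Łojasiewicz's theorem. The rows of $W$ are bounded and span all solutions for $Y_t=a_t(X(\alpha_t)-\langle M_t,X(\alpha_t)\rangle I)$. The growth fact forces $\lim Y_t\preceq0$. This gives (1), which suffices for optimality by convexity.

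(b) Since $me^{-m/2}$ is bounded above, $\|W\|_F^2$ grows at most linearly in $t$. On the other hand,
$$\frac d{dt}\log\det(W^TW)=2a_t\operatorname{tr}X(\alpha_t)\ge2a_td\,\varphi(I/d). \tag{7}$$
If $L$ stayed bounded away from zero, so would $a_t$, and the determinant would grow exponentially. Hence $L\to0$ and $\|W\|_F\to\infty$.

The loss is a multiclass cross-entropy whose logits are smooth and 2-homogeneous in $W$. Lyu & Li (2020, Theorems 4.1 and 4.4 and their multiclass extension) show the following once such a loss is below $\log2$. The normalized margin converges, and every limit direction is that of a KKT point of margin maximization. Here this means $\varphi(M_t)\to\varphi_\infty$, and each limit point satisfies $X(\alpha)M=\varphi_\infty M$ for some $\alpha$.

In the time $\tau=\int a_t\,dt$ we have $\frac d{d\tau}\log\|W\|_F=\langle M,X(\alpha)\rangle$, so $\tau\to\infty$. The softmax concentrates on the smallest margins, so this derivative tends to $\varphi_\infty$. Equation (7) and the AM–GM inequality give $\varphi_\infty\ge\varphi(I/d)$. If $X(\alpha_t)\to X_\infty$, the growth fact gives $\varphi_\infty\ge\lambda_{\max}(X_\infty)\ge\max_{\mathcal S}\varphi$. ∎

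### B.2 Proof of Theorem 1

For symmetric $M$ of trace one, let $w_{ij}=-\frac\beta2(m_{ij}-\operatorname{avg}_{l\ne i}m_{il})$. Consider the concave function
$$J(M):=\frac2\beta\Big(\log(N-1)-\frac{L(\beta M)}N\Big)=\langle M,\bar X\rangle-\frac2\beta\operatorname{avg}_i\log\operatorname{avg}_{j\ne i}e^{w_{ij}}-e(M).$$
The remainder $e(M)$ comes from the $1$ inside the logarithm in $L$, and is nonnegative. If $\|M\|=O(1/d)$, all margins are bounded and $e(M)=O(1/N)$.

Let $M^*$ be optimal, $M_1\in\mathcal S$, and let $\Pi\in\mathcal S$ have range inside that of $M^*$. By (1) and concavity,
$$J\big(M_1+t(M_1-\Pi)\big)\le J(M^*)\qquad(t\ge0). \tag{8}$$
The argument on the left need not be positive semidefinite.

**Expansion of the loss.** Assume $N\asymp d^3$. By (T1),
$$w_{ij}=-\tfrac\beta2\langle M,Q_j\rangle+\beta x_i^TMx_j+o(\|M\|_F)$$
uniformly. For fixed $T$, symmetrization and contraction show that $\operatorname{avg}\min(\langle B,Q_j\rangle^2,T)$ is within $o(1)$ of its mean, uniformly over $\|B\|_F=1$. That mean is at least $2-C/T$. Together with (T2), this gives
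$$\operatorname{avg}\langle B,Q_j\rangle^2=2+o(1),\qquad \operatorname{avg}(\langle B,Q_j\rangle^2-T)_+\le C/T+o(1).$$

By (T1), $\operatorname{avg}(x_i^TBx_j)^2=1+o(1)$. Applying (T2) to rank-one matrices and then to $B^2$ gives $\operatorname{avg}(x_i^TBx_j)^4\le C$. The mixed second moment is $o(1)$, because $|\operatorname{avg}x_i|=o(1)$. Thus the numbers $w_{ij}^2/\|M\|_F^2$ have average $\frac32\beta^2+o(1)$ and are asymptotically uniformly integrable, uniformly in $M$.

Put $\Phi(M)=\langle M,\hat X\rangle-\frac{3\beta}2\|M\|_F^2$. We obtain
$$J\le\Phi+o(1/d)\ \text{ if }\|M\|_F=O(d^{-1/2}),\qquad J\ge\Phi-o(1/d)\ \text{ if }\|M\|=O(1/d). \tag{9}$$
For the first bound, use $e^w-1-w\ge(\frac12-o(1))\min(w^2,T/d)$. For the second, use $\log(1+y)\le y$ and, for bounded $w$, the inequality $e^w-1-w\le(\frac12+o(1))w^2+Cw^2\mathbf 1(w^2>T/d)$. Then let $T\to\infty$.

**Spectrum.** The maximizer of $\Phi$ on $\mathcal S$ is $M_0=(\hat X-\lambda I)_+/(3\beta)$, with $\lambda$ fixed by the trace. Since $d\omega\to\beta/\sqrt\gamma$, we have $(\lambda-b)/\omega\to\nu$ and $\|M_0\|=O(1/d)$. On $\mathcal S$,
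$$\Phi(M)\le\Phi(M_0)-\tfrac{3\beta}2\|M-M_0\|_F^2.$$
By (9), $J(M)<J(M_0)$ whenever $\|M-M_0\|_F=\varepsilon/\sqrt d$, for any fixed $\varepsilon>0$. Concavity gives $\|M^*-M_0\|_F=o(d^{-1/2})$. This proves the second limit in (2), and hence the lower bound on the rank. It also gives $J(M^*)\le\Phi(M_0)+o(1/d)$.

**Exact rank.** Suppose the range of $M^*$ meets the spectral subspace $\{\hat X\le\lambda-\zeta/d\}$ in dimension at least $\zeta d$. Let $\Pi$ be the projection on the intersection, scaled to trace one. Since $\nabla\Phi(M_0)=\min(\hat X,\lambda)$,
$$\Phi\big(M_0+t(M_0-\Pi)\big)\ge\Phi(M_0)+\frac{t\zeta-Ct^2/\zeta}{d}.$$
For small fixed $t$, this contradicts (8) and (9). Letting $\zeta\to0$ gives the upper bound on the rank.

**The case $N=o(d^3)$.** Corollary 2(b) covers $N\le d^{3/2}$. For larger $N$, suppose $\operatorname{rank}M^*\ge2\zeta d$. Its range meets the bottom $(1-\zeta)d$ eigendirections of $\hat X$ in dimension at least $\zeta d$. Let $\Pi$ be the scaled projection on this intersection, and $M_1$ that on the top $\zeta d/2$ eigendirections. The semicircle law gives $\langle M_1-\Pi,\hat X\rangle\ge c_\zeta\omega$.

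For fixed $t$, the bound $e^w\le1+w+Cw^2$ for bounded $w$, with (T1) and (T2), gives
$$J\big(M_1+t(M_1-\Pi)\big)\ge b+(c_\zeta t-C)\omega-C_{t,\zeta}(1/d+d\Lambda/N).$$
The last term is $o(\omega)$. Jensen's inequality gives $J(M^*)\le b+C\omega$, so large $t$ contradicts (8). ∎

### B.3 Proof of Theorem 2

Put $\theta=\sqrt{2\log N}$ and $\kappa=\sqrt{8\gamma}$. Then $\omega\asymp\sqrt{\Lambda/d}$ and $2\theta/(\omega\sqrt d)\to\kappa$. Fix a small $\varepsilon>0$. All statements hold whp, and the constants $c,C$ do not depend on $\varepsilon$.

**Step 1: a matrix with large margin.** Let $M_\varepsilon\in\mathcal S$ be proportional to $(S-\nu I)_++\varepsilon I$. Its eigenvalues lie in $[c\varepsilon/d,C/d]$. The identity $\mathbb E[s(s-\nu)_+]=\kappa^2+\nu\mathbb E(s-\nu)_+$ gives
$$\langle M_\varepsilon,\hat X\rangle-2\theta\|M_\varepsilon\|_F\ge b+(\nu-C\varepsilon)\omega.$$

Since $M_\varepsilon$ depends on the data, we use a coupling. Draw the sample covariance $\Sigma_x$ first. Independently draw a standard Gaussian $G\in\mathbb R^{N\times d}$ with rows $g_i$, and put $\Sigma_G=G^TG/N$. Then $\mathbf x=GR$, with $R=\Sigma_G^{-1/2}\Sigma_x^{1/2}$, has the law of the data matrix, and $\|R-I\|=O(\omega)$. Construct the $\xi_i$ in the same way from an independent $G'$. Now $\hat X$ is independent of $(G,G')$.

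Apply Lemma 6 to $B=M_\varepsilon/\|M_\varepsilon\|_F$ and the rows of $G,G'$. Then $M'=M_\varepsilon+\|M_\varepsilon\|_F\Delta$ belongs to $\mathcal S$, and $\|M'-M_\varepsilon\|=o(1/d)$. We claim that, for some number $h$ and uniformly in $i,j$,
$$x_i^TM'x_j=g_i^TM'g_j+h\delta_{ij}+o(\omega).$$

The part $M'-M_\varepsilon$ contributes an error of at most $Cd\omega\|M'-M_\varepsilon\|=o(\omega)$. The other part contributes $g_i^TDg_j$, where $D=RM_\varepsilon R^T-M_\varepsilon$ and $\|D\|_F=O(\omega/\sqrt d)$. Given all the sample covariances, $D$ is fixed and $G(G^TG)^{-1/2}$ is a uniform orthonormal frame. Write a uniform unit vector as a normalized Gaussian vector and apply Hanson–Wright. This gives
$$e^TGDG^Te=\langle D,\Sigma_G\rangle+O(\Lambda^2\|D\|_F)$$
simultaneously for $e=e_i$ and $e=(e_i\pm e_j)/\sqrt2$. Polarization proves the claim. The same holds for the $\xi_i$.

Consequently each $x_i^TM'x_i$ and each $\xi_i^TM'\xi_i$ is within $C\varepsilon\omega$ of the corresponding average over $i$. Also $\langle M'-M_\varepsilon,\hat X\rangle=o(\omega)$, since $\Delta$ is traceless. With $z_{ij}=g_i^TBg_j$, we obtain for all $i\ne j$
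$$\langle M',A_{ij}\rangle\ge b+(\nu-C\varepsilon)\omega+2\|M_\varepsilon\|_F\big(\theta-(z_{ij})_+\big)_+. \tag{10}$$

**Step 2: uniform upper bounds on the margin.** Split the indices into halves $I_1,I_2$. We first show that, for all $M\in\mathcal S$,
$$\varphi(M)\le\langle M,\bar X\rangle-c\|M\|_F. \tag{11}$$
Group each half into disjoint couples. For couples $\{i,i'\}\subset I_1$ and $\{j,j'\}\subset I_2$,
$$m_{ij}-m_{i'j}-m_{ij'}+m_{i'j'}=-2(x_i-x_{i'})^TM(x_j-x_{j'}).$$
All $m_{kl}-\varphi(M)$ are nonnegative. So the average absolute value of the right side is at most $C(\langle M,\bar X\rangle-\varphi(M))$.

By symmetrization and contraction, $\operatorname{avg}|u\cdot(x_j-x_{j'})|\ge c|u|$ for all $u$, in either half. Apply this first in $I_2$. Then apply it in $I_1$, using $|Mu|=\sqrt{\pi/2}\,\mathbb E|g^TMu|$ for standard Gaussian $g$. The average is at least $c\,\mathbb E|Mg|\ge c'\|M\|_F$, which proves (11).

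Now suppose $\|M\|_F\le\Lambda/\sqrt d$. Split $M=M^\sharp+M^\flat$ into its spectral parts above and below $\Lambda^3/d$. Then $\operatorname{tr}M^\sharp\le1/\Lambda$ and $\|M^\flat\|_F\ge1/(2\sqrt d)$. We claim that, simultaneously for all such $M$,
$$\varphi(M)\le\langle M,\hat X\rangle-2(1-\varepsilon)\theta\|M^\flat\|_F+2\varepsilon\omega. \tag{12}$$
It suffices to prove this, with $\varepsilon\omega+o(\omega)$ as the last term, on a $d^{-5}$-net of the admissible pairs $(M^\sharp,M^\flat)$. Such a net has $e^{O(d^2\Lambda)}$ elements.

Write $m_{ij}=r_{ij}-2x_i^TM^\flat x_j$. After exchanging the halves if necessary, the average of $r_{ij}$ over $I_1\times I_2$ is at most $\langle M,\hat X\rangle+O(d/N)$. By (T1) and (T2), its variance is at most $C\Lambda^4/d$. Call a pair *good* if $r_{ij}$ exceeds this average by at most $\varepsilon\omega$. By Cantelli's inequality, at least a fraction $2\Lambda^{-4}$ of pairs is good.

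For $j\in I_2$, let $K_j$ consist of the $\lceil\Lambda^{-4}|I_1|\rceil$ indices $i\in I_1$ with the smallest $r_{ij}$. For at least a fraction $\Lambda^{-4}$ of the $j$, all pairs in $K_j\times\{j\}$ are good. It therefore suffices to show that fewer than this fraction of the $j$ violate
$$\max_{i\in K_j}y_i\cdot x_j\ge(1-\varepsilon)\theta,\qquad y_i:=M^\flat x_i/\|M^\flat\|_F. \tag{13}$$

Fix a net point and an order of the halves. Condition on the data in $I_1$, assumed to satisfy Lemma 5, and on all $M^\sharp x_j$. This determines the $K_j$, because the term $x_j^TMx_j$ in $r_{ij}$ does not depend on $i$. The components of the $x_j$ in the range of $M^\flat$ remain independent standard Gaussians.

By (T2) applied to $(M^\flat)^2$, we have $\operatorname{avg}(|y_i|^2-1)^2\le C\Lambda^8/d$. Discard the $o(|K_j|)$ indices with $\big||y_i|^2-1\big|>d^{-1/4}$. For each remaining $i$, we can write $y_i\cdot y_{i'}=u\cdot x_{i'}$ with $|u|\le C\Lambda^3/\sqrt d$. By (T3), this exceeds $\Lambda^{-7}$ in absolute value for at most $C\Lambda^{20}$ indices $i'$. Greedy selection leaves $N\Lambda^{-25}$ indices in $K_j$ whose pairwise correlations are at most $2\Lambda^{-7}$.

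Compare with equicorrelated Gaussians using Slepian's inequality. Separating their common component from their independent components, the probability that (13) fails is at most
$$e^{-c\varepsilon^2\Lambda^8}+e^{-N^{\varepsilon/2}}.$$
The failures are conditionally independent over $j$. A fraction $\Lambda^{-4}$ of them occurs with probability at most $2^Ne^{-c\varepsilon^2N\Lambda^4}$. Since $N\Lambda^4\asymp d^2\Lambda^3$, a union bound over the net proves (12).

**Step 3: spectrum.** Let $M$ be $\beta$-optimal, with $\alpha,\mu$ as in (1). For finite $\beta$, every matrix in $\mathcal S$ satisfies
$$\log(1+e^{-\beta\varphi/2})\le L\le N^2e^{-\beta\varphi/2}.$$
By (10), the optimal loss tends to zero. Hence $\varphi(M)\ge\max\varphi-C\Lambda/\beta$. The softmax weights are within a factor two of $e^{-\beta m_{ij}/2}$, so $\varphi(M)\le\mu\le\varphi(M)+C\Lambda/\beta$. These errors are $o(\omega)$, and they vanish for $\beta=\infty$.

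Equations (10) and (11) give $\|M\|_F=O(\omega)$, so (12) applies. It first gives $\|M^\flat\|_F=O(d^{-1/2})$. Put $Y=(S-\nu I)_+$, so that $\|Y\|_F=(\kappa+o(1))\sqrt d$. Letting $\varepsilon\to0$ and using $S\preceq\nu I+Y$, we find
$$\nu-o(1)\le\frac{\varphi(M)-b}{\omega}\le\nu+\langle M^\flat,Y\rangle-\|M^\flat\|_F\|Y\|_F+o(1).$$
Thus $\mu=b+(\nu+o(1))\omega$, and the angle between $M^\flat$ and $Y$ tends to zero. Since $\operatorname{tr}M^\flat\to1$, we get $\|M^\flat-Y/\operatorname{tr}Y\|_F=o(d^{-1/2})$. This proves the second limit in (2) and the lower bound on the rank.

**Step 4: separating $\hat X$ from the weights.** Write $X(\alpha)=T-\sigma^2T'$, where
$$T=\mathbf x^T\mathcal L_\alpha\mathbf x,\qquad T'=\sum\alpha_{ij}\xi_i\xi_i^T,\qquad \mathcal L_\alpha=\sum\alpha_{ij}(e_i-e_j)(e_i-e_j)^T.$$
We first show that
$$\|T-2I\|_*+\sigma^2\|T'-I\|_*=o(d). \tag{14}$$
By (T1), $\operatorname{tr}X(\alpha)\ge d(b-C\omega)$. With $X(\alpha)\preceq\mu I$, this gives $\|X(\alpha)-bI\|_*\le Cd\omega$. Testing $X(\alpha)\preceq\mu I$ on $x_i$ gives $(\mathcal L_\alpha)_{ii}\le C\Lambda/d$.

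By Lemma 2 and Chernoff's bound, there is a $\lceil d^{3/2}\rceil$-sample that changes $T$ and $T'$ by $O(d^{3/4})$ in nuclear norm and preserves the diagonal bound up to a constant. It suffices to prove (14) for this sample.

Fix any sample obeying the diagonal bound, condition on the $\xi_i$, and put $F=\operatorname{sign}(T'-I)$. Then $\langle T-2I,F\rangle$ is a centered Gaussian quadratic form with matrix $\mathcal L\otimes F$. This matrix has norm $O(\Lambda/d)$ and squared Frobenius norm $O(\Lambda)$. The form exceeds $d^{0.9}$ with probability at most $2e^{-cd^{1.8}/\Lambda}$, which permits a union bound over the $e^{O(d^{3/2}\Lambda)}$ samples. Therefore
$$\sigma^2\|T'-I\|_*=\langle T-2I,F\rangle-\langle X-bI,F\rangle=o(d),$$
and (14) follows.

Return to the coupling of Step 1. Let $T_G$, $X_G(\alpha)$ and $\hat X_G$ be computed from $(G,G')$ in place of the data. The linear map $\Psi(Z)=Z-R^{-T}ZR^{-1}$ satisfies $\|\Psi(Z)\|_*\le C\omega\|Z\|_*$, and
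$$(T-2\Sigma_x)-(T_G-2\Sigma_G)=\Psi(T-2\Sigma_x).$$
The analogous identity holds for $T'$. By (14),
$$\big\|X(\alpha)-\hat X-(X_G(\alpha)-\hat X_G)\big\|_*=o(d\omega). \tag{15}$$

**Step 5: exact rank.** Let $V$ be the spectral subspace $\{S\le\nu\}$, and fix $\zeta>0$. It suffices to show that the range of $M$ meets $V$ in dimension less than $\zeta d$. Suppose otherwise. By (1), the compression of $X(\alpha)$ to $V$ lies in $\mathcal V(\mu,\zeta d)$.

Condition on $G$, $G'$, $V$, the restriction of $S$ to $V^\perp$, and the spectrum of $S$. This determines $M_\varepsilon$, while $S|_V$ remains uniformly rotated. The semicircle law verifies the hypothesis of Lemma 4. Let $\delta$ and $c_\zeta$ be the resulting constants, which do not depend on $\varepsilon$.

The conditioning also determines the set
$$\mathcal C=\{(i,j):i\ne j,\ z_{ij}\ge(1-\sqrt\varepsilon)\theta\}.$$
Gaussian tails and Markov's inequality give $|\mathcal C|\le N^{1+2\sqrt\varepsilon}$ whp. Average (10) against $\alpha$ and use $\langle M',X(\alpha)\rangle\le\mu$. This shows that $\alpha(\mathcal C^c)\le C\sqrt\varepsilon$.

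Put $n=\lceil CN/\delta^2\rceil$. By Lemma 2 and Markov's inequality, some $n$-sample $\alpha'$ has at most $C\sqrt\varepsilon\,n$ draws outside $\mathcal C$ and satisfies $\|X_G(\alpha')-X_G(\alpha)\|_*\le\delta d\omega/2$. The number of $n$-samples with so few draws outside $\mathcal C$ is at most
$$\binom{|\mathcal C|+n}{n}(N^2+1)^{C\sqrt\varepsilon\,n}\le\exp\big(C'\sqrt\varepsilon\,d^2/\delta^2\big).$$

By (15), the compression to $V$ of $S+(X_G(\alpha')-\hat X_G)/\omega$ is within $\delta d$ of $\mathcal V(\nu,\zeta d)$. For each fixed $\alpha'$, Lemma 4 bounds the conditional probability of this by $Ce^{-c_\zeta d^2}$. For sufficiently small $\varepsilon$, the union bound tends to zero. Hence $\operatorname{rank}M\le\dim V^\perp+\zeta d$ whp, which completes (2). ∎

### B.4 Proof of Theorem 3

We may assume $N\le d^2$, since (3) is otherwise trivial. With probability $1-Ce^{-cd}$, all $|x_i|\le C\sqrt d$. Call this event $\mathcal E$. On it, $\|A_{ij}\|_F\le Cd$.

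First fix $\alpha'$, and let $\mathcal L=\mathcal L_{\alpha'}$ be its Laplacian as in Appendix B.3. Put
$$D=\operatorname{diag}(\mathcal L)+I/N,\qquad H=D^{-1/2}\mathcal LD^{-1/2},\qquad y=D^{1/2}\mathbf x.$$
Then $\operatorname{tr}D=3$, $0\preceq H\preceq2I$, and $X(\alpha')=y^THy-B$ with deterministic $B\succeq0$.

The entries of $y$ are independent Gaussians of variance at least $\rho^2/N$. We can therefore write $y=\bar y+\rho G/\sqrt N$, with $G$ standard Gaussian and independent of $\bar y$. On $\mathcal E$ we have $\|\bar y\|_F^2\le Cd$ unless $\|G\|_F>2\sqrt{Nd}$, which has probability at most $e^{-Nd/2}$. Condition on $\bar y$ and apply Lemma 3. For fixed $\mu\ge\mu_0$, an integer $r=\zeta d\le d$, and $w=c_1\zeta^3\sqrt{d/N}$,
$$\mathbb P\big(\mathcal E,\ \operatorname{dist}(X(\alpha'),\mathcal V(\mu,r))\le rw/4\big)\le2e^{-c\zeta^8d^2}. \tag{16}$$

Now suppose $\mathcal E$ holds and $X(\alpha)\in\mathcal V(\mu,r)$ for some $\alpha$ and $\mu\ge\mu_0$. For $n=\lceil CN\zeta^{-8}\rceil$, Lemma 2 gives an $n$-sample $\alpha'$ with $\|X(\alpha')-X(\alpha)\|_*\le rw/8$. Rounding $r$ copies of the eigenvalue $\mu\in[\mu_0,Cd]$ to a grid of mesh $w/8$ costs another $rw/8$.

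So the event in (16) occurs for one of at most $N^{2n}Cd/w$ choices. When $\zeta^{16}\ge C'N\log N/d^2$ with $C'$ large, the union bound is at most $Ce^{-c'\zeta^8d^2}\le Ce^{-c'd}$. ∎

### B.5 Proofs of Corollaries 2 and 3

*Corollary 2.* Weak augmentation says that $\varphi(I/d)\ge\mu_0$. For (a), Lemma 1(b) places the range of each limit point in an eigenspace of some $X(\alpha)$, with eigenvalue at least $\mu_0$. Apply Theorem 3.

For (b), a nonzero local minimizer is in either case a local minimizer on its Frobenius sphere. Write $W=\sqrt\beta\,UM^{1/2}$ with $U^TU=I$. Continuity of the square root shows that $M$ is a local minimizer on $\mathcal S$. So (1) holds, with $\alpha$ proportional to the negated partial derivatives. Since $\mu\ge\operatorname{tr}X(\alpha)/d\ge\mu_0$, Theorem 3 applies again. ∎

*Corollary 3.* Gaussian norm bounds give $\varphi(I/d)\ge b-C\sqrt{\Lambda/d}$ whp. The first assertion follows from Corollary 2(a), after conditioning on the $\xi_i$ and taking $u_i=0$, $\rho=1$ and $\mu_0=b/2$.

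For the second, Lemma 1(b) gives $\varphi(M)\ge b-C\omega$. Then (11) gives $\|M\|_F=O(\omega)$, and (12) gives $\|M^\flat\|_F\le C/\sqrt d$. Therefore
$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M^\flat)^2}{\|M^\flat\|_F^2}\ge cd.\qquad∎$$
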